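# A Short Proof of the Decoupling Principle for Random Sparse Linear Systems With Channels of Bounded Fisher Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—The decoupling principle of Guo and Wang says that each symbol of a large sparse linear system is estimated as if it had been sent alone through a scalar Gaussian channel. This paper gives a short proof for inputs of finite variance and for channels that are continuously differentiable in quadratic mean with bounded Fisher information. One second-moment identity with a complex parameter does both halves of density evolution. At imaginary values it shows that the interference is Gaussian, and at real values it shows that the likelihood ratio is that of a Gaussian channel. For $t$ iterations of belief propagation, the principle is proved when the mean degree $\bar\Gamma$ diverges and $\bar\Gamma^{4t}$ is small compared with the number of symbols. For the full posterior, it is proved for every diverging degree, provided the recursion for the signal-to-noise ratio has a unique fixed point. The recursion and the degree condition for $t$ iterations differ from those originally printed, and examples show that both needed correction.**

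## I. Introduction

A vector of independent symbols is multiplied by a sparse random matrix, and each coordinate of the product passes through a noisy channel. How well can one symbol be recovered? The decoupling principle answers that, in a large system, the whole observation is worth one use of a Gaussian channel. The signal-to-noise ratio (SNR) of that channel comes from a scalar recursion.

For Gaussian noise, the principle was predicted with the replica method by Tanaka [2] and by Guo and Verdú [3]. Montanari and Tse [4] treated binary symbols on sparse graphs. They analyzed belief propagation (BP) on a tree and bounded the optimal estimator between BP and a genie-aided version of it. Guo and Wang [1] stated the principle for general inputs and channels. Their argument expands the log-likelihood ratio of each message to second order, under regularity conditions that are not specified. Rangan [5] carried out the analysis for a relaxed form of BP, and Celentano, Montanari and Wu [6] proved a Gaussian approximation for BP with continuous variables. These arguments all take place on trees. Dense Gaussian matrices have been treated by other methods [7]–[9], and sparse and dense systems are compared in [10].

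The proof given here does not expand or track BP messages. If the interference were known, the likelihood ratio of a symbol would be approximately the exponential of a sum with random signs. The true likelihood ratio is a conditional expectation of that exponential. The conditional characteristic function of the interference has the same form, so one lemma computes both. Only one derivative of the channel and two moments of the input are used.

Section IV is the complete proof for locally tree-like graphs, which is the setting of the earlier proofs. The range of degrees printed in [1] also contains graphs with many short cycles. Section V proves the theorem on the full posterior for those graphs, from the same lemmas.

Several ingredients are borrowed. That local asymptotic normality survives the hiding of variables is an idea of Le Cam and Yang [11]. Computing with two replicas is standard in the cavity method [12], and the imaginary case of Lemma 1 is a version of the projection theorem of Wee and Tatikonda [13]. The sandwich is from [4]. Section V removes correlations with a few extra observations and then derives a fixed-point equation, as Montanari [14] and Reeves and Pfister [7] do. Leave-one-out and contiguity approaches to posterior marginals also appear in [9], [15]. Everything needed from these ideas is proved below.

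## II. Model and Formulation

### A. Linear System

The symbols $X_1,\dots,X_K$ are independent with law $P_X$, mean zero and variance $\sigma^2\in(0,\infty)$. Given the symbols and an $L\times K$ matrix $\boldsymbol S$, the *chips* $Y_1,\dots,Y_L$ are independent, and $Y_l$ has density $f(\cdot\,|(\boldsymbol{SX})_l)$. Densities refer to a fixed $\sigma$-finite measure $dy$, so outputs may be discrete. The estimator knows $\boldsymbol S$, $P_X$ and $f$.

The following condition is assumed throughout, in place of the unspecified regularity in [1].

**(R)** The map $w\mapsto\psi_w=\sqrt{f(\cdot|w)}$ is continuously differentiable into $L^2(dy)$, and the Fisher information $I(w)=4\|\dot\psi_w\|^2$ is at most a constant $I_*$.

The *score* is $\rho(y|w)=2\dot\psi_w(y)/\psi_w(y)$, which equals $\partial_w\log f(y|w)$ for smooth channels. Since $\psi\ge0$, the derivative $\dot\psi_w$ vanishes almost everywhere on $\{\psi_w=0\}$, and we set $\rho=0$ there.

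Condition (R) holds for additive noise of finite Fisher information and for logistic and probit outputs. It also holds for Poisson outputs whose positive rate has a square root with a bounded continuous derivative.

### B. Random Ensemble and Large-System Limit

Let $H_{lm}$ be independent Bernoulli variables of mean $\bar\Gamma/K$, and put $\Lambda_m=\sum_lH_{lm}$. Set $S_{lm}=\pm\Lambda_m^{-1/2}$ with independent fair signs where $H_{lm}=1$, and $S_{lm}=0$ elsewhere. The factor graph joins chip $l$ to symbol $m$ when $H_{lm}=1$. Chips have mean degree $\bar\Gamma$, and symbols have mean degree $\bar\Lambda=\bar\Gamma L/K$. All limits are taken with
$$K,L,\bar\Gamma\to\infty,\qquad K/L\to\beta\in(0,\infty).$$

## III. Main Results

Let $Z=\sqrt g\,X+N$, where $X\sim P_X$ and $N\sim\mathcal N(0,1)$ are independent. Write $P_{X|Z;g}$ for the posterior distribution function of $X$, and $\mathrm{mmse}(g)$ for the minimum mean-square error.

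For $0\le\nu\le\sigma^2$, let $\hat W\sim\mathcal N(0,\beta(\sigma^2-\nu))$. Given $\hat W$, draw $W\sim\mathcal N(\hat W,\beta\nu)$ and then $Y\sim f(\cdot|W)$. Define
$$J(\nu)=\mathsf E\Big\{\big(\mathsf E\{\rho(Y|W)\mid Y,\hat W\}\big)^2\Big\}.\tag{1}$$
Starting from $\eta^{(0)}=0$, set
$$\nu^{(t)}=\mathrm{mmse}(\eta^{(t)}),\qquad \eta^{(t+1)}=J(\nu^{(t)}).\tag{2}$$

Fix a symbol $k$, and let $\boldsymbol Y^{(t)}$ be the chips within distance $2t-1$ of it.

*Theorem 1:* Assume (R), fix $t\ge1$, and suppose $\bar\Gamma^{4t}=o(K)$. There is a statistic $h=h(\boldsymbol Y^{(t)},\boldsymbol S)$ such that, for every $x$,
$$P_{X_k|\boldsymbol Y^{(t)},\boldsymbol S}(x\,|\,\boldsymbol Y^{(t)},\boldsymbol S)-P_{X|Z;\eta^{(t)}}(x\,|\,h)\to0$$
in probability. For every $a$, the law of $h$ given $X_k=a$ tends to $\mathcal N(a\sqrt{\eta^{(t)}},1)$.

*Theorem 2:* Assume (R), and suppose that (2) has a unique fixed point $(\eta,\nu^*)$. For any growth of $\bar\Gamma\le K$ to infinity, there is a statistic $h=h(\boldsymbol Y,\boldsymbol S)$ such that, for every $x$,
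$$P_{X_k|\boldsymbol Y,\boldsymbol S}(x\,|\,\boldsymbol Y,\boldsymbol S)-P_{X|Z;\eta}(x\,|\,h)\to0$$
in probability. For every $a$, the law of $h$ given $X_k=a$ tends to $\mathcal N(a\sqrt\eta,1)$.

These are Theorems 1 and 2 of [1]. The Gaussian law of $h$ must be read as a limit, since the observation may take finitely many values. Two other points of the printed statements need correction.

*The recursion.* Equation (5) of [1] omits $\hat W$, the part of the interference that is already known. Formula (1) is the form used in [5], [6]. The two agree for additive noise, and unit Gaussian noise gives $J(\nu)=1/(1+\beta\nu)$.

They differ in general. Take the logistic channel and Gaussian inputs with $\sigma^2=1/\beta$, and let $\beta\to0$. Then $\eta^{(1)}>0$ does not depend on $\beta$, so $\beta\nu^{(1)}\le\beta/\eta^{(1)}\to0$. Hence $\eta^{(2)}\to\mathsf E\{I(N)\}<1/4$, whereas the printed formula tends to $I(0)=1/4$.

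*The degrees.* In [1] it is assumed that $\bar\Gamma=o(K^{1/2})$, and neighborhoods are then taken to be trees. That does not follow, and Theorem 1 is false in this range. If $\bar\Gamma=K^{2/5}$, then of order $K^{4/5}$ symbols lie at distance two from $k$, and with high probability every chip meets one of them. Thus $\boldsymbol Y^{(2)}=\boldsymbol Y$. For Gaussian inputs and noise, Theorem 2 then gives the SNR $\eta$, which exceeds $\eta^{(2)}$.

Our condition in Theorem 1 ensures the tree that [1] assumes. Theorem 2 holds in the whole printed range and beyond it.

## IV. Proof

### A. Notation

The sign $\approx$ means that the difference tends to zero in probability. We abbreviate "uniformly integrable" to UI and "total variation" to TV. The law of large numbers is used for triangular arrays of independent UI variables.

A *sign vector* has independent fair $\pm1$ entries. Given data $D$, write $\hat\xi=\mathsf E\{\xi|D\}$. A *replica* $\xi'$ is a draw from the law of $\xi$ given $D$, conditionally independent of everything else.

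For $\phi\in L^2(P_X)$, let $Q_\phi(g)=\mathsf E\{(\mathsf E\{\phi(X)|Z\})^2\}$. This is continuous and nondecreasing in $g\ge0$. For $\phi(x)=x$ it equals $\sigma^2-\mathrm{mmse}(g)$.

We also use the following elementary fact. If two measures on pairs $(X,D)$ are within $\epsilon$ in TV, and the first is a probability, then their conditional laws of $X$ given $D$ are within $2\epsilon$ on average under the first.

### B. A Second-Moment Identity

Call a random vector $\xi$ *spread* if $\|\xi\|_\infty\approx0$ and $\|\xi\|^2$ is UI and at most some constant with probability tending to one. For a sign vector $s$ and $z\in\mathbb C$, put
$$e_z(\xi)=\exp\big(z\,s\cdot\xi-z^2\|\xi\|^2/2\big).$$

*Lemma 1:* Let $\xi$ be spread, and let $s$ be independent of $(\xi,D)$. Suppose $\xi\cdot\xi'\approx q$ for a bounded function $q$ of $D$. Then $\|\hat\xi\|_\infty\approx0$ and $\|\hat\xi\|^2\approx q$. Moreover, for every $z\in\mathbb C$ and every UI variable $T\approx e_z(\xi)$,
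$$\mathsf E\{T\mid D,s\}\approx e_z(\hat\xi).\tag{3}$$

*Proof:* By uniform integrability, $\|\xi\|_\infty$ and $\xi\cdot\xi'-q$ tend to zero in $L^1$. Taking conditional expectations gives $\|\hat\xi\|_\infty\approx0$ and
$$\xi\cdot\xi'\approx\xi\cdot\hat\xi\approx\hat\xi\cdot\xi'\approx\|\hat\xi\|^2\approx q.$$

For fixed real vectors $u,v$, averaging over the signs gives
$$\mathsf E_s\{e_z(u)\overline{e_z(v)}\}=e^{-(z^2\|u\|^2+\bar z^2\|v\|^2)/2}\prod_i\cosh(zu_i+\bar zv_i).\tag{4}$$
This is bounded when $\|u\|$ and $\|v\|$ are bounded. If also $\|u\|_\infty,\|v\|_\infty\to0$, it equals $e^{|z|^2u\cdot v}+o(1)$.

Let $\chi$ indicate that $\|\xi\|,\|\hat\xi\|\le C$, with $C$ so large that $\chi\approx1$. Define $\chi'$ likewise from $\xi'$. Then
$$\mathsf E\big|\mathsf E\{\chi\,(e_z(\xi)-e_z(\hat\xi))\mid D,s\}\big|^2=\mathsf E\Big\{\chi\chi'\,\big(e_z(\xi)-e_z(\hat\xi)\big)\overline{\big(e_z(\xi')-e_z(\hat\xi)\big)}\Big\}.$$
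Expand the product and apply (4). The four terms are bounded and each is $\approx e^{|z|^2q}$, so their signed sum tends to zero in mean.

Finally, $\chi e_z(\xi)$ is bounded in $L^2$ by (4), so $T-\chi e_z(\xi)\to0$ in $L^1$. Since $\mathsf E\{\chi|D\}\approx1$ and $e_z(\hat\xi)$ is tight, (3) follows. ■

### C. Symbol Nodes: Real $z$

Consider a symbol attached to $d$ chips with amplitude $\Lambda^{-1/2}$, where $d\to\infty$ and $d/\Lambda\to1$. Let $B$ be observed and $U$ hidden. The interference terms $W_1,\dots,W_d$ are functions of $(B,U)$ with uniformly bounded second moments. The sign vector $s$ is independent of $(B,U)$.

Under $\mathsf P_x$, the outputs $Y_l$ are drawn independently from $f(\cdot\,|W_l+s_lx/\sqrt\Lambda)$. Under $\mathsf P$, the value $x$ is replaced by an independent $X\sim P_X$. Put $D=(B,Y_1,\dots,Y_d)$ and $\rho_l=\rho(Y_l|W_l)$. Under $\mathsf P_0$ the symbol is absent, so $s$ is independent of $(U,D)$.

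Under $\mathsf P_0$ the variables $\rho_l^2$ are UI. Indeed,
$$\mathsf E_0\{(|\rho_l|-\lambda)_+^2\mid W_l=w\}=\int(2|\dot\psi_w|-\lambda\psi_w)_+^2\,dy$$
is continuous in $w$, is at most $I_*$, and decreases to zero as $\lambda\to\infty$. The convergence is uniform on compact sets by Dini's theorem, and the $W_l$ are tight.

*Lemma 2:* Suppose that, under $\mathsf P_0$,
$$\frac1d\sum_l\rho_l\rho_l'\approx\gamma\tag{5}$$
for a bounded function $\gamma\ge0$ of $D$. Then there is a statistic $h(D,s)$ with the following properties.

(a) Under every $\mathsf P_x$, the law of $h-\sqrt\gamma\,x$ tends to $\mathcal N(0,1)$.

(b) Under $\mathsf P$, the TV distance between the posterior of $X$ given $(D,s)$ and $P_{X|Z;\gamma}(\cdot|h)$ is $\approx0$.

(c) For $\phi\in L^2(P_X)$ and uniformly bounded $V=V(D)$,
$$\mathsf E\{V(\mathsf E\{\phi(X)|D,s\})^2\}=\mathsf E\{VQ_\phi(\gamma)\}+o(1).$$

(d) $\mathsf P$ is contiguous to $P_X\times\mathsf P_0$, and the two laws of $D$ are within $o(1)$ in TV.

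*Proof:* Put $\xi_l=\rho_l/\sqrt\Lambda$. Under $\mathsf P_0$ this vector is spread, because the $\rho_l^2$ are UI and, given $(B,U)$, independent with means at most $I_*$.

*The interference revealed.* Let $\theta=x/\sqrt\Lambda$. Given $(B,U)$, the pairs $(s_l,Y_l)$ are independent under $\mathsf P_x$. With $w=W_l$, compare the density of such a pair with a second probability density:
$$\tfrac12f(y\,|\,w+s_l\theta)\qquad\text{and}\qquad\tfrac12f(y|w)\big(1+\tanh(s_l\theta\rho(y|w))\big).$$
Both square roots equal $(\psi_w+s_l\theta\dot\psi_w)/\sqrt2$ up to an error whose squared $L^2$ norm, averaged over $W_l$, is $o(1/\Lambda)$ uniformly in $l$. For the first, use (R) and tightness. For the second, use uniform integrability of $\rho_l^2$ and
$$|\sqrt{1+\tanh u}-1-u/2|\le C\min(|u|,u^2).$$

Squared Hellinger distance is subadditive over independent coordinates. Hence $\mathsf P_x$ is within $o(1)$ in TV of $T_x\mathsf P_0$, where
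$$T_x=\prod_l\big(1+\tanh(xs_l\xi_l)\big)=\frac{e^{x\,s\cdot\xi}}{\prod_l\cosh(x\xi_l)}\approx e_x(\xi).$$
We have $\mathsf E_sT_x=1$ and $\mathsf E_sT_x^2\le e^{x^2\|\xi\|^2}$. So $T_x$ is UI, and so is $T_X$ under $P_X\times\mathsf P_0$. Together with $\mathsf E_sT_x=1$, this proves (d).

*The interference hidden.* Lemma 1 gives $\mathsf E_0\{T_x|D,s\}\approx e_x(\hat\xi)$. Let $b=\hat\xi/\|\hat\xi\|$ if $\|\hat\xi\|^2>\|\hat\xi\|_\infty$, and let $b=(1,\dots,1)/\sqrt d$ otherwise. Then $\|b\|=1$, $\|b\|_\infty\approx0$ and $\|\hat\xi-\sqrt\gamma\,b\|\approx0$. Set $h=s\cdot b$, so that
$$e_x(\hat\xi)\approx\ell_x:=\exp\big(x\sqrt\gamma\,h-\gamma x^2/2\big).$$
Since $\mathsf E_s\ell_x\le1$ and $\mathsf E_s\ell_x^2\le e^{\gamma x^2}$, we get $\mathsf E_0\{T_x|D,s\}-\ell_x\to0$ in $L^1$. Thus the law of $(D,s)$ under $\mathsf P_x$ is within $o(1)$ of $\ell_x\mathsf P_0$. Integrating over $P_X$ by bounded convergence and applying Bayes' rule gives (b).

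Under $\mathsf P_0$ and given $D$, the statistic $h$ is asymptotically standard normal. So for bounded continuous $\Psi$,
$$\mathsf E_0\{\ell_x\Psi(\gamma,h)\mid D\}\approx\mathsf E_N\Psi(\gamma,\sqrt\gamma\,x+N).$$
This gives (a). With (b) and (d), it gives (c) for bounded $\phi$, by taking $\Psi$ to be the squared posterior mean of $\phi(X)$ in the scalar channel. General $\phi$ follow because conditional expectation contracts $L^2$. ■

### D. Chip Nodes: Imaginary $z$

Consider one or two chips with inputs $W_j=s_j\cdot\xi_j$ and outputs $Y_j\sim f(\cdot|W_j)$. The sign vectors $s_j$ are independent of each other, of all the $\xi_j$, and of the data $D$. Put $\rho_j=\rho(Y_j|W_j)$. Replicas of the $\xi_j$ are taken given $D$, and replicas of the $\rho_j$ given $(D,s,Y)$.

*Lemma 3:* The function $J$ is continuous and nonincreasing. Suppose that each $\xi_j$ is spread and that
$$\|\xi_j\|^2\approx\beta\sigma^2,\qquad\xi_j\cdot\xi_j'\approx\beta(\sigma^2-\nu)$$
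for a function $\nu\in[0,\sigma^2]$ of $D$. Then, for each set $A$ of these chips,
$$\mathsf E\Big\{\prod_{j\in A}\rho_j\rho_j'\,\Big|\,D\Big\}\approx J(\nu)^{|A|}.$$

*Proof:* Write $F=\prod_jf(y_j|w_j)$ and $\rho_A=\prod_{j\in A}\rho(y_j|w_j)$. If the inputs have law $\mu$, then the mean of $\rho_A\rho_A'$ is
$$\Phi(\mu)=\int\frac{(\int\rho_AF\,d\mu)^2}{\int F\,d\mu}\,dy\le I_*^{|A|}.$$

This functional is weakly continuous. By (R), the functions $F$, $\rho_AF$ and $\rho_A^2F$ are bounded continuous maps of $w$ into $L^1(dy)$. Their $\mu$-integrals therefore converge in $L^1$ when $\mu$ converges weakly. The integrand of $\Phi$ is at most $\int\rho_A^2F\,d\mu$, which vanishes where the denominator does. Dominated convergence with an $L^1$-convergent majorant now applies.

Let $\Phi_1$ be the functional for a single chip. Then $J(\nu)=\mathsf E\{\Phi_1(\mathcal N(\hat W,\beta\nu))\}$, so $J$ is continuous. It is nonincreasing because the variable $\hat W$ for a larger $\nu$ can be realized as a degraded version of that for a smaller one.

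Now let $\mu$ be the law of the inputs given $(D,s)$, and put $\hat W_j=s_j\cdot\hat\xi_j$. Apply Lemma 1 to the concatenation of the vectors $\omega_j\xi_j$, with $z=\mathrm i$ and $T=\exp(\mathrm i\,\omega\cdot W+\beta\sigma^2\|\omega\|^2/2)$. It gives
$$\int e^{\mathrm i\omega\cdot w}\,d\mu(w)\approx\exp\big(\mathrm i\,\omega\cdot\hat W-\beta\nu\|\omega\|^2/2\big).$$
The right side is the characteristic function of $\tilde\mu=\bigotimes_j\mathcal N(\hat W_j,\beta\nu)$.

The $L^1(e^{-\|\omega\|^2}d\omega)$ distance between characteristic functions metrizes weak convergence, and $\tilde\mu$ lies in a compact set with probability close to one. Hence
$$\Phi(\mu)\approx\Phi(\tilde\mu)=\prod_{j\in A}\Phi_1(\mathcal N(\hat W_j,\beta\nu)).$$
Given $D$, the $\hat W_j$ are independent, and they are asymptotically $\mathcal N(0,\beta(\sigma^2-\nu))$ by Lemma 1 and the central limit theorem. Averaging over $s$ finishes the proof. ■

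### E. Density Evolution

*Proof of Theorem 1:* Explore the graph from $k$ to distance $2t$. Each degree is within a factor $1\pm\bar\Gamma^{-1/3}$ of its mean, except with probability $O(e^{-c\bar\Gamma^{1/3}})$. So $O(\bar\Gamma^{2t})$ nodes are met, and a cycle closes with probability $O(\bar\Gamma^{4t}/K)$. We may therefore fix any sequence of graphs in which this neighborhood is a tree with such degrees.

Give height $\tau$ to the symbols at distance $2(t-\tau)$ from $k$. Take the replica of each symbol given the signs and outputs below it. We show by induction that
$$\mathsf E\{X_mX_m'\}\to\sigma^2-\nu^{(\tau)}\tag{6}$$
uniformly over symbols of height $\tau$. Uniformity is automatic, since the lemmas hold for arbitrary sequences. At height zero there are no data, and both sides vanish.

Take a symbol of height $\tau+1$, set it to zero, and let $l$ be a chip directly below it. Let $\xi=(X_m/\sqrt{\Lambda_m})$, where $m$ ranges over the children of $l$. Their subtrees are independent, so (6) and the law of large numbers give the hypotheses of Lemma 3 with $\nu=\nu^{(\tau)}$. Hence $\mathsf E_0\{\rho_l\rho_l'\}\to\eta^{(\tau+1)}$.

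The branches at different chips $l$ are also independent, so the law of large numbers gives (5) with $\gamma=\eta^{(\tau+1)}$. Lemma 2(c) now gives (6) at height $\tau+1$. At the root, Lemma 2(a) and (b) are the theorem. ■

### F. The Sandwich

*Proposition 1:* The conclusion of Theorem 2 holds if both of the following are true.

(i) Lemma 2 applies with $\gamma=\eta$ to some part of the data $(\boldsymbol Y,\boldsymbol S)$.

(ii) For every bounded $\phi$, $\ \limsup\mathsf E\{(\mathsf E\{\phi(X_k)|\boldsymbol Y,\boldsymbol S\})^2\}\le Q_\phi(\eta)$.

*Proof:* Let $\phi$ be the indicator of $(-\infty,x]$. Let $\hat\phi$ and $\hat\phi_-$ be its posterior means given all the data and given the part. By Lemma 2(c) and (ii),
$$\mathsf E\{(\hat\phi-\hat\phi_-)^2\}=\mathsf E\{\hat\phi^2\}-\mathsf E\{\hat\phi_-^2\}\to0.$$
Now use Lemma 2(a) and (b). ■

*Proof of Theorem 2 when $\bar\Gamma^t=o(K)$ for every $t$:* Reveal the symbols at distance $2t$ from $k$. Chips outside $\boldsymbol Y^{(t)}$ then say nothing further about $X_k$. The induction above applies unchanged, except that it starts from $\nu=0$.

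The map $J\circ\mathrm{mmse}$ is continuous and nondecreasing on $[0,J(0)]$. Its iterates from both endpoints therefore converge to its unique fixed point $\eta$. If $t$ grows slowly enough with $K$, then (5) holds with $\gamma=\eta$ both with and without the revealed symbols. The case without them gives (i). The case with them gives (ii), by Lemma 2(c). ■

## V. Graphs With Short Cycles

We now verify Proposition 1 for any $\bar\Gamma\to\infty$. Independence was used above only to make the inner products of replicas concentrate. Here a few spare chips do that job.

We use that *contiguity passes to replicas*. Suppose one law of $(X,D)$ is contiguous to another, with likelihood ratio $\ell$, and let $\bar\ell$ be the ratio for $D$ alone. The ratio for $(X,X',D)$ is $\ell(X,D)\ell(X',D)/\bar\ell(D)$. It is tight under the first law, because $\ell$ is tight and $\bar\ell<\epsilon$ has probability at most $\epsilon$.

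Until Section V-E, assume that some bounded function $\kappa$ satisfies
$$c:=\mathsf E\{W\kappa(Y)\}/\sigma^2\ne0,\qquad W\sim\mathcal N(0,\beta\sigma^2),\quad Y\sim f(\cdot|W).\tag{7}$$

Put $r=\lfloor\bar\Gamma^{1/5}\rfloor$ and $M=r(r+2)$. Consider the ensemble with $L'$ rows, where $L'$ is $L$ or $L+M$. Let $\mathcal F_j$ consist of $\boldsymbol H$ and the first $j$ rows of $\boldsymbol S$ and $\boldsymbol Y$. In Sections V-B and V-C we work under $\mathsf P_0$, that is, with $X_k=0$.

### A. The Last Rows Are Almost Independent

Form a modified matrix $\tilde{\boldsymbol S}$ by normalizing column $m$ with $\tilde\Lambda_m=\max(1,\sum_{l\le L'-M}H_{lm})$. Let $\Lambda_m^+$ count the entries of that column in the last $M$ rows. Then $\Lambda_m^+$ is independent of $\tilde\Lambda_m$, and
$$\mathsf E\{(\Lambda_m^+)^2\}\le M^2\bar\Gamma/K,\qquad\mathsf E\{\tilde\Lambda_m^{-2}\}=O(\bar\Gamma^{-2}).$$
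By (R), the squared Hellinger distance between the two laws of symbols, graph, signs and outputs is at most
$$\frac{I_*}{4}\mathsf E\|(\boldsymbol S-\tilde{\boldsymbol S})\boldsymbol X\|^2\le\frac{I_*\sigma^2}{4}\sum_m\mathsf E\{(\Lambda_m^+/\tilde\Lambda_m)^2\}=O(M^2/\bar\Gamma)\to0.\tag{8}$$
This holds under both $\mathsf P$ and $\mathsf P_0$.

### B. Overlaps of the Symbols

For $j\ge L'-M$, let $\boldsymbol X'$ be a replica given $\mathcal F_j$, and put $R_j=\boldsymbol X\cdot\boldsymbol X'/K$. For $l>j$, the vector $\xi_l=(|S_{lm}|X_m)_m$ is spread, and
$$\|\xi_l\|^2\approx\beta\sigma^2,\qquad\xi_l\cdot\xi_l'\approx\beta R_j.\tag{9}$$
To see this, note that $\boldsymbol X$ and $\boldsymbol X'$ are each independent of $\boldsymbol H$. Replacing every $\Lambda_m$ by $\bar\Lambda$ in these sums therefore costs $o(1)$ in $L^1$. After that replacement, spreadness and the first relation follow from $\sigma^2<\infty$. In the modified system, row $l$ of $\boldsymbol H$ is independent of $(\boldsymbol X,\boldsymbol X')$, so the second relation is the law of large numbers. It transfers to the true system by (8) and contiguity.

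The martingale $\hat{\boldsymbol X}^j=\mathsf E_0\{\boldsymbol X|\mathcal F_j\}$ has total squared increments at most $K\sigma^2$ in mean. Split the last $M$ rows into $r$ blocks. One of the blocks gives an index $n$ with $L'-M+2\le n\le L'-r$ and
$$\mathsf E_0\|\hat{\boldsymbol X}^{n+r}-\hat{\boldsymbol X}^{n-2}\|^2\le K\sigma^2/r.\tag{10}$$
Put $\nu_j=(\sigma^2-\|\hat{\boldsymbol X}^j\|^2/K)_+$ and $\nu=\nu_n$. We claim that
$$R_j\approx\sigma^2-\nu_j\approx\sigma^2-\nu\qquad(j=n-2,\ n).\tag{11}$$

Given $(\boldsymbol X,\boldsymbol X',\mathcal F_j)$, the $r$ variables
$$(\boldsymbol{SX}')_l\,\kappa(Y_l),\qquad j<l\le j+r,$$
are independent, and their unconditional second moments are bounded. By (9), the pair $((\boldsymbol{SX})_l,(\boldsymbol{SX}')_l)$ is conditionally asymptotically Gaussian, with variances $\beta\sigma^2$ and covariance $\beta R_j$. So each conditional mean is $\approx cR_j$, and the average of the $r$ variables is $cR_j+o(1)$ in $L^1$.

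This average is a function of $(\boldsymbol X',\mathcal F_{j+r})$. Hence, in $L^1$,
$$R_j\approx\mathsf E_0\{R_j\mid\boldsymbol X',\mathcal F_{j+r}\}=\hat{\boldsymbol X}^{j+r}\cdot\boldsymbol X'/K\approx\hat{\boldsymbol X}^j\cdot\boldsymbol X'/K,$$
where the last step uses (10). By symmetry, also $R_j\approx\hat{\boldsymbol X}^j\cdot\boldsymbol X/K$. Conditioning this relation on $(\boldsymbol X',\mathcal F_j)$ gives $\hat{\boldsymbol X}^j\cdot\boldsymbol X'/K\approx\|\hat{\boldsymbol X}^j\|^2/K$. Finally,
$$\|\hat{\boldsymbol X}^j\|^2/K\le\mathsf E_0\{\|\boldsymbol X\|^2/K\mid\mathcal F_j\}\approx\sigma^2.$$
With (10), this proves (11).

### C. Overlaps of the Scores

Take replicas given $\mathcal F_n$, and put $\Delta_l=\rho_l\rho_l'-J(\nu)$ for $l\le n$. By (9) and (11), Lemma 3 applies to chips $n-1$ and $n$ with $D=\mathcal F_{n-2}$. It gives $\mathsf E_0\{\Delta_{n-1}\Delta_n\}\to0$.

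The $\Delta_l$ are exchangeable and UI. Products of two distinct ones are also UI, since distinct scores are independent given $(\boldsymbol X,\boldsymbol S)$, with second moments at most $I_*$.

Under $\mathsf P_0$, column $k$ is independent of the rest of the system, so we may condition on its support. It meets $d$ of the first $n$ rows, where $d\to\infty$ and $d/\Lambda_k\to1$ in probability. Summing over those rows,
$$\Big(\frac1d\sum_l\Delta_l\Big)^2=\frac1{d^2}\sum_{l\ne l'}\Delta_l\Delta_{l'}+\frac1{d^2}\sum_l\Delta_l^2.$$
The last term is $\approx0$ by uniform integrability. Since the left side is nonnegative, the negative part of the first term on the right is $\approx0$. That term is UI and its mean tends to zero, so it too is $\approx0$.

Thus (5) holds with $\gamma=J(\nu)$. Lemma 2 applies with $(D,s)=\mathcal F_n$, where $s$ holds the observed signs of column $k$ and $U$ consists of the other symbols.

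### D. The Fixed Point

Return to the true law $\mathsf P$, keeping $\nu$ as the same function of $D$. Let $\boldsymbol X'$ be a replica given $\mathcal F_n$, and put $R=\boldsymbol X\cdot\boldsymbol X'/K$. By (11), Lemma 2(d) and contiguity of replicas, $R\approx\sigma^2-\nu$.

Let $\delta(v)=v-\mathrm{mmse}(J(v))$, extended to a bounded continuous function on $\mathbb R$. The symbols are exchangeable under $\mathsf P$, so
$$\mathsf E\{\delta(\sigma^2-R)\,(\sigma^2-R)\}=\mathsf E\{\delta(\sigma^2-R)\,(\sigma^2-X_kX_k')\}.$$
The left side is $\mathsf E\{\delta(\nu)\nu\}+o(1)$. By Lemma 2(c), the right side is $\mathsf E\{\delta(\nu)\,\mathrm{mmse}(J(\nu))\}+o(1)$. Subtracting gives
$$\mathsf E\{\delta(\nu)^2\}\to0.\tag{12}$$

The only zero of $\delta$ in $[0,\sigma^2]$ is $\nu^*$. Hence $\nu\approx\nu^*$ under $\mathsf P$, and also under $\mathsf P_0$ by Lemma 2(d). So (5) holds with $\gamma=\eta$.

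For $L'=L$, the data $\mathcal F_n$ are part of $(\boldsymbol Y,\boldsymbol S)$, which gives (i). For $L'=L+M$ we have $n\ge L$, and the first $L$ chips of the modified system form the original system. So (8) and Lemma 2(c) give (ii). This proves Theorem 2 under (7).

### E. The Degenerate Case

Suppose that (7) fails for every bounded $\kappa$. Gaussian integration by parts gives $\mathsf E\{\kappa(Y)\rho(Y|W)\}=0$ for all such $\kappa$. Hence $J(\sigma^2)=0$, and the unique fixed point is $(0,\sigma^2)$.

Improve the channel by letting each chip, with probability $\epsilon$, also report its input plus independent unit Gaussian noise. The new channel satisfies (R) and (7), and its function $J$ differs from the old one by at most $\epsilon(I_*+1)$. As $\epsilon\to0$, the SNRs of all its fixed points therefore tend to zero.

The derivation of (12) did not use uniqueness. Apply it to the new channel with $L'=L+M$, use (8) and Lemma 2(c), and let $\epsilon\to0$. This gives (ii) with $\eta=0$. Since $Q_\phi(0)=(\mathsf E\{\phi(X)\})^2$, the posterior of $X_k$ converges to the prior.

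Take $h=\sum_lS_{lk}$, which is independent of $X_k$ and asymptotically standard normal. This completes the proof of Theorem 2. ■
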